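# A short proof that an arc-based hop-indexed formulation dominates a node-based one for the Steiner tree problem with hop constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fortz, Gouveia and Moura compared two hop-indexed models for the Steiner tree problem with hop constraints. Their main result is that the linear programming relaxation of the arc-based model $AH$ projects into that of the generalized node-based model $gBNH$, and that the inclusion can be strict. We give a shorter proof of both statements. The inclusion comes from bounding each hop-indexed arc variable by the node variables at its two ends. For strictness, we exhibit a half-integral solution of the node-based relaxation, on four nodes and with hop limit 3, that uses no arc leaving the root. This solution also repairs the original example, which separates $gBNH$ only from a strengthened version of $AH$.

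**KEYWORDS** Steiner tree, hop constraint, hop-indexed model, linear programming relaxation, projection

---

Let $G=(N_0,A)$ be a directed graph on the nodes $N_0=\{0,1,\dots,n\}$, with nonnegative arc costs. We are given a set $R\subseteq N_0$ of terminals that contains the root $0$, and a positive integer $H$. The hop-constrained Steiner tree problem (HSTP), due to Voß [5], asks for a cheapest arborescence rooted at $0$ that reaches every terminal in at most $H$ arcs.

Hop-indexed models enforce this limit by recording positions in the arborescence. Gouveia [2] records the position of each arc. Sinnl and Ljubić [4], working on a variant with revenues and a budget, record only the position of each node, and strengthen their model with an exponential family of inequalities. Fortz, Gouveia and Moura [1] adapted both approaches to the HSTP. Their Proposition 5 states that the linear programming (LP) relaxation of the arc-based model implies that of the node-based model, exponential family included, and can be strictly stronger. We know of no other proof of this result.

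The proof in [1] obtains the exponential family for an arc $(i,j)$ by adding the variables of the other arcs entering $j$ to both sides of an inequality, summing, lifting, and then eliminating those variables again. A second summation, over the arcs entering $i$, handles the constraints for the last position. In this paper both families are read off a single sum over the positions of the arc $(i,j)$ itself. For strictness, we use only the fact that an arc-based solution vanishes if it vanishes at the root. No result of [1] is assumed.

As in [1], we write $N_1:=N_0\setminus\{0\}$, $R_1:=R\setminus\{0\}$, $H_1:=\{1,\dots,H\}$ and $H_2:=\{2,\dots,H\}$. Loops and arcs entering the root play no role in the problem and are excluded from $A$. We also put $A_1:=\{(i,j)\in A: i\neq 0\}$.

## 1 | THE NODE-BASED MODEL

Both models select arcs with binary variables $x_{ij}$, $(i,j)\in A$, and nodes with binary variables $y_j$, $j\in N_1$. They share the constraints

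$$\sum_{(i,j)\in A}x_{ij}=y_j \qquad j\in N_1, \tag{1}$$

$$y_j=1 \qquad j\in R_1. \tag{2}$$

The node-based model has a further binary variable $v_j^h$ for each $j\in N_1$ and $h\in H_1$, equal to 1 when $j$ lies $h$ arcs away from the root. Model $gBNH$ consists of (1), (2) and

$$\sum_{h\in H_1}v_j^h=y_j \qquad j\in N_1, \tag{3}$$

$$v_j^1=x_{0j} \qquad (0,j)\in A, \tag{4}$$

$$v_i^H+x_{ij}\le 1 \qquad (i,j)\in A_1, \tag{5}$$

$$v_j^1+\sum_{h\in S}v_j^h+x_{ij}\le y_j+\sum_{h\in S}v_i^{h-1} \qquad (i,j)\in A_1,\ S\subseteq H_2. \tag{6}$$

In [1], these four families are numbered (2), (3), (5) and (17). Substituting (3) for $y_j$ shows that, whenever (3) holds, (6) is the same inequality as

$$x_{ij}\le\sum_{h\in S}v_i^{h-1}+\sum_{h\in H_2\setminus S}v_j^h \qquad (i,j)\in A_1,\ S\subseteq H_2. \tag{7}$$

Thus, for each position $h$, the set $S$ chooses either the tail or the head of the arc. Form (7) is due to Sinnl and Ljubić [4], and the substitution is also noted in [1, Proposition 4].

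## 2 | THE ARC-BASED MODEL

The model of Gouveia [2], as adapted in [1], uses binary variables $z_{ij}^h$, equal to 1 when $(i,j)$ is the $h$-th arc on the path from the root to $j$. An arc leaving the root has such a variable only for $h=1$, and an arc of $A_1$ only for $h\in H_2$. Every other symbol $z_{ij}^h$ stands for zero. Model $AH$ consists of (1), (2) and

$$\sum_{h\in H_1}z_{ij}^h=x_{ij} \qquad (i,j)\in A, \tag{8}$$

$$z_{ij}^h\le\sum_{(k,i)\in A}z_{ki}^{h-1} \qquad (i,j)\in A_1,\ h\in H_2. \tag{9}$$

Model $AH+$ also contains the variables $v_j^h$, defined by

$$v_j^h=\sum_{(i,j)\in A}z_{ij}^h \qquad j\in N_1,\ h\in H_1. \tag{10}$$

Constraints (8), (9) and (10) are, respectively, the pairs (19)–(20), (21)–(22) and (29)–(30) of [1].

Observe that (9) forces $z_{ij}^2=0$ when $(0,i)\notin A$. This case is implicit in [1], whose proof uses $z_{ij}^2\le v_i^1$ on every arc of $A_1$. The model needs it in order to be valid: otherwise, if $G$ is the path $0\to1\to2\to3$, the whole path would be accepted with $H=2$.

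## 3 | RELATION BETWEEN THE TWO MODELS

For a model $M$, let $M_L$ be the relaxation in which every variable ranges over $[0,1]$, and let $Feas(M_L)$ be its feasible set. The map $proj_{(x,y,v)}$ discards the $z$ coordinates. We now prove Proposition 5 of [1].

**Proposition 1** *For every instance of the HSTP,*

$$proj_{(x,y,v)}\big(Feas(AH+_L)\big)\subseteq Feas(gBNH_L).$$

*The inclusion is strict for the complete graph with $n=3$ and $H=3$, for any terminal set $R$.*

**Proof** *Inclusion.* Let $(x,y,v,z)\in Feas(AH+_L)$. Constraints (1), (2) and the bounds on $x,y,v$ belong to both models. Equalities (3) and (4) hold because, by (10), (8) and (1),

$$\sum_{h\in H_1}v_j^h=\sum_{(i,j)\in A}\ \sum_{h\in H_1}z_{ij}^h=y_j \qquad\text{and}\qquad v_j^1=z_{0j}^1=x_{0j}.$$

Now fix $(i,j)\in A_1$ and $S\subseteq H_2$. By (9), (10) and $z\ge0$,

$$z_{ij}^h\le v_i^{h-1} \qquad\text{and}\qquad z_{ij}^h\le v_j^h \qquad\text{for all } h\in H_2.$$

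In the sum $x_{ij}=\sum_{h\in H_2}z_{ij}^h$, apply the first bound for $h\in S$ and the second for $h\notin S$. This gives (7), and hence (6). By (3), the case $S=H_2$ of (7) reads $x_{ij}\le y_i-v_i^H$, which gives (5) since $y_i\le1$.

*Strictness.* In the complete graph with $n=H=3$, set

$$x_{0j}=0,\qquad x_{ij}=\tfrac12,\qquad y_j=1,\qquad (v_j^1,v_j^2,v_j^3)=\big(0,\tfrac12,\tfrac12\big)$$

for all distinct $i,j\in\{1,2,3\}$. Constraints (2) and (4) hold by definition, and (1), (3) and (5) hold because $\frac12+\frac12=1$. For every $S$, the right-hand side of (7) contains either $v_i^2=\frac12$ or $v_j^3=\frac12$, so (7) holds too. The point therefore lies in $Feas(gBNH_L)$.

In $AH+_L$, however, if all $x_{0j}$ are zero, then so are all the $z$ variables in position 1. By (9), the same is then true in each later position, and (8) gives $x=0$. Hence the point is not in the projection. $\square$

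The same point separates the LP bounds. Take $R=N_0$, and give cost 1 to the arcs leaving the root and cost 0 to the others. The optimal value of $gBNH_L$ is then 0. The optimum of $AH_L$ is attained and is positive, since a solution of cost 0 would have $x=0$, contrary to (1) and (2).

A fractional solution on a triangle cut off from the root was used earlier by Jabrayilov [3, Example 3], with $H=2$, to distinguish an assignment model from a partial-ordering model. That solution has different values and violates (4), so it is not feasible for $gBNH_L$.

Finally, we explain why the example of [1] had to be replaced. It has $n=4$ and $H=3$, and its nonzero $x$ and $y$ values are

$$x_{02}=x_{04}=\tfrac13,\qquad x_{24}=x_{42}=\tfrac23,\qquad y_2=y_4=1.$$

In $gBNH_L$, these values determine $v$. Indeed, (4) gives $v_2^1=v_4^1=\frac13$, and (6) with $S=\{h\}$ gives $v_4^h\le v_2^{h-1}$ and $v_2^h\le v_4^{h-1}$. So all six values $v_2^h,v_4^h$ are at most $\frac13$. By (3), they all equal $\frac13$ and the other $v$ variables vanish. But then

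$$z_{02}^1=z_{04}^1=z_{24}^2=z_{42}^2=z_{24}^3=z_{42}^3=\tfrac13,$$

with the other $z$ variables zero, satisfies (8)–(10). The example thus belongs to the projection of $Feas(AH+_L)$.

The argument in [1] excludes it by asserting that $z_{24}^3=z_{42}^3=0$. This does not follow from (9). It does follow from the stronger inequalities numbered (28) in [1], which omit the term $k=j$ from (9) and define the model $sAH$. The original example therefore separates $gBNH$ from $sAH$, but not from $AH$. The statement made in [1] is correct nonetheless, as Proposition 1 shows.

## 4 | CONCLUSIONS

The dominance of $AH$ over $gBNH$ comes down to one fact: an arc in position $h$ is bounded by its tail in position $h-1$ and by its head in position $h$. The exponential family lists the ways of choosing one of these two bounds at each position, and the constraint for the last position follows by always choosing the tail.

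This view also explains the gap between the models. Inequalities (7) test one arc at a time, so several arcs entering $j$ may each rely on the whole of $v_j^h$, whereas (10) makes them share it. In our example, the two arcs entering each node $j$ of the triangle both rely on the same half unit $v_j^3$, and this lets the node-based relaxation avoid the root altogether.
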